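\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\theremark}{A\arabic{remark}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\dH}{d_{\mathrm{Hell}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{Better than its paths: Sharp error rates for off-grid inference\\ in log-Gaussian Cox processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the accuracy of the method of \citet{Simpson2016} for fitting log-Gaussian Cox processes, which combines quadrature in the likelihood with a finite element approximation to the latent field. For the standard planar model on a mesh of size $h$, those authors bounded one part of the posterior error by $h^{1-\epsilon}$ and conjectured the same bound for the whole. We prove the conjecture with $\epsilon=0$, allowing unknown hyperparameters, and show that this rate is optimal over Lipschitz functionals. We then show that marginal posterior distributions converge almost twice as fast. When the precision is unknown, the mean total variation error for the hyperparameters, covariate effects and spatial averages has exact order $h^2\log(1/h)$ on every quasi-uniform family of meshes. For a fixed pattern the error is $\cO\{h^2\log^2(1/h)\}$, and point values of the field may be included. For the likelihood approximation alone, with a Mat\'ern field of order $\alpha$ in $d$ dimensions, the known rate $h^k$, for integers $k<\alpha-d/2$, is improved to $h^\alpha$ in Hellinger distance and to $h^{2\alpha}$ for marginal distributions.
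\end{abstract}

\section{Introduction}

Maps of trees, disease cases and animal sightings are routinely analysed with log-Gaussian Cox processes \citep{Moller1998}. Neither the likelihood nor the latent field of such a model can be handled exactly. A widely used remedy, due to \citet{Simpson2016}, replaces the integral in the likelihood by a quadrature rule and the field by the piecewise linear Markov field of \citet{Lindgren2011}. The output of an analysis is typically the posterior distribution of a covariate effect, of a range or precision parameter, or of the log-intensity at a given location. The user needs to know how far these distributions are from those of the continuous model.

\citet{Simpson2016} gave two answers, both for known hyperparameters. Their Theorem~1 bounds the Hellinger error due to quadrature by the error of the rule on a Sobolev space of integer order that contains the sample paths. Their Theorem~2 concerns the planar model with $\alpha=2$, and bounds the effect of the finite element approximation on Lipschitz functionals by $h^{1-\epsilon}$. The paths of this model are too rough for the first theorem, so the two results cannot be combined, and convergence of the complete method was left as their Conjecture~1. They also asked for the rate at which inference about the hyperparameters converges.

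Our first aim is to settle both questions for the complete discretisation, including its lumped mass matrix. Over Lipschitz functionals the error has exact order $h$. For marginal posterior distributions it is much smaller: the total variation error, averaged over the data, has exact order $h^2\log(1/h)$. Our second aim is to show that the order of the likelihood approximation can be more than twice the smoothness of the paths, in every dimension. The results are stated in Section~\ref{sec:convergence} and proved in the Appendix.

\section{Log-Gaussian Cox processes}\label{sec:lgcp}

Let $\Omega\subset\R^d$ be a bounded open Lipschitz domain. The log-intensity is $\eta(s)=m(s)+Z(s)$, where $m(s)$ is a linear combination of covariates with coefficients $\beta$, and $Z$ is a continuous centred Gaussian field whose covariance function $c$ depends on $\kappa,\tau>0$. The parameter $\theta=(\beta,\kappa,\tau)$ has a prior distribution $\Pi$ on a compact set $\Theta\subset\R^q\times(0,\infty)^2$. Known parameters correspond to a point mass.

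Given $\eta$, the pattern $Y=\{s_1,\ldots,s_N\}$ is a Poisson process with intensity $e^\eta$. Write $dY$ for the measure that equals $ds_1\cdots ds_N/N!$ on patterns of $N$ points. With respect to this measure the likelihood is
\begin{equation}\label{eq:lik}
L=\exp(S-\Lambda),\qquad S=\sum_{i=1}^N\eta(s_i),\qquad \Lambda=\int_\Omega e^{\eta(s)}\,ds .
\end{equation}
We denote the posterior distribution of $(\theta,Z)$ by $\mu$.

Fix linearly independent finite signed measures $\rho_1,\ldots,\rho_r$ on $\bar\Omega$, where $r=0$ is allowed, and put
\[
U=(\theta,V),\qquad V=\Bigl(\int Z\,d\rho_1,\ldots,\int Z\,d\rho_r\Bigr)^T .
\]
The components of $V$ may be regional averages or point values. A subscript $U$ on a posterior distribution denotes the marginal distribution of $U$.

\section{Pathwise error bounds are pessimistic}\label{sec:earlier}

\citet{Waagepetersen2004} proved convergence of lattice approximations to $\mu$. The rates of \citet{Simpson2016} rest on the stability theory of \citet{Cotter2010} and \citet{Dashti2011}, in which an error is bounded for each sample path and then averaged. A Mat\'ern field of order $\alpha$ has paths in $H^k$ only for $k<\alpha-d/2$, and the resulting order is limited accordingly. The Hellinger rates of \citet{Bolin2025} on metric graphs, where the field need not be approximated, are of the same kind: with $p$ nodes they are almost $p^{-1/2}$ for $\alpha=1$ and $p^{-1}$ for $\alpha=2$.

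Much of the pathwise error has mean zero, and it is well known that weak errors can converge twice as fast as strong errors. \citet{Charrier2012} showed this for truncated expansions of log-normal coefficients, and \citet{Bolin2018} for finite element approximations of fractional elliptic equations driven by white noise. The latter is the closest precedent for our second-order rate. It concerns prior expectations of twice differentiable functionals on $L^2(\Omega)$ with polynomial growth. It does not apply to \eqref{eq:lik}, which involves point values and is not continuous on $L^2(\Omega)$, and it gives no bound in total variation.

\citet{Cox2020} bound the errors of finite element covariance functions. \citet{Almeida2026} show that mass lumping preserves the $L^2(\Omega\times\Omega)$ rate of the covariance up to any order below two. That norm does not control the variance function, which determines the intensity of a Cox process. \citet{Sanz2022} study posterior contraction for finite element priors in regression and classification. We know of no earlier bound for the complete method of \citet{Simpson2016}, or for its posterior distribution of the hyperparameters.

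Our proofs average over the field before taking absolute values. They use two classical tools: Gaussian interpolation, as applied to exponentials of Gaussian fields by \citet{Kahane1985}, and the change of mean that underlies the Palm distributions of log-Gaussian Cox processes \citep{Coeurjolly2017}.

\section{Approximating the likelihood and the random field}\label{sec:approx}

Given nodes $t_1,\ldots,t_p\in\bar\Omega$ and weights $a_j\ge0$, let $\Lambda^p=\sum_ja_je^{\eta(t_j)}$ and $L^p=\exp(S-\Lambda^p)$. We write $\mu^p$ for the posterior distribution obtained from $L^p$ and the exact prior. The error of the rule is the signed measure
\[
\varepsilon(f)=\sum_{j=1}^pa_jf(t_j)-\int_\Omega f(s)\,ds .
\]

The complete method also approximates the field. We study it in the setting of Theorem~2 of \citet{Simpson2016}.

\begin{assumption}\label{ass:spde}
The window is a convex polygon in $\R^2$, and $\tau(\kappa^2-\Delta)Z=W$ with Neumann boundary conditions, where $W$ is white noise. The covariates are in $C^2(\bar\Omega)$. The triangulations of $\Omega$ are quasi-uniform, with longest edge $h$.
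\end{assumption}

Let $t_1,\ldots,t_n$ now be the vertices of the mesh, so that $n$ has order $h^{-2}$. Let $\phi_j$ be the piecewise linear nodal basis, $\mathcal V_h$ its span, and $I_h$ the nodal interpolation operator. Put
\[
a_j=\int_\Omega\phi_j,\qquad M=\mathrm{diag}(a_1,\ldots,a_n),\qquad G_{jk}=\int_\Omega\nabla\phi_j\cdot\nabla\phi_k .
\]
The weight $a_j$ is the area of the dual cell on which $\phi_j$ is the largest basis function. The approximate field and likelihood are
\begin{gather}
Z_h=\sum_jz_j\phi_j,\qquad \tau(\kappa^2M+G)z\sim N(0,M),\qquad \eta_h=I_hm+Z_h,\label{eq:fem}\\
L_h=\exp(S_h-\Lambda_h),\qquad S_h=\sum_i\eta_h(s_i),\qquad \Lambda_h=\sum_ja_je^{\eta_h(t_j)} .\notag
\end{gather}
We write $\nu^h$ for the resulting posterior distribution of $(\theta,Z_h)$. Under $\nu^h$, the vector $V$ is computed from $Z_h$. Using the exact covariates at the data points would multiply $L_h$ by $\exp\{\cO(Nh^2)\}$, uniformly on $\Theta$, and would not affect Theorems~\ref{thm:lip} and~\ref{thm:tv}.

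\section{Convergence of the approximations}\label{sec:convergence}

We begin with the likelihood. What matters is the smoothness of the covariance function. For real $\alpha>d/2$, let $B$ be the Besov space $B^{2\alpha}_{1,\infty}(\R^d)$, and define
\[
\psi_1=\sup\{|\varepsilon(f)|:\norm{f}_{H^\alpha(\R^d)}\le1\},\qquad
\psi_2=\sup\{|\varepsilon(f)|:\norm{f}_B\le1\}.
\]

\begin{theorem}\label{thm:quad}
Let $Z$ be stationary, with covariance functions bounded in $B$ and $\var(V\mid\theta)$ uniformly positive definite over $\Theta$. These conditions hold for the Mat\'ern field with spectral density $(2\pi)^{-d}\tau^{-2}(\kappa^2+|\omega|^2)^{-\alpha}$. Let the covariates be restrictions of functions in $B$. Then, for every pattern $Y$,
\[
\dH(\mu,\mu^p)\le C\psi_1,\qquad \dTV(\mu_U,\mu^p_U)\le C\psi_2,
\]
where $C$ does not depend on the rule and depends on $Y$ only through $N$.

In particular, let $\Omega$ be a polytope, and apply a fixed rule with non-negative weights, exact for polynomials of degree $\lfloor2\alpha\rfloor$, on each simplex of a quasi-uniform mesh of size $h$. Then the two errors are $\cO(h^\alpha)=\cO(p^{-\alpha/d})$ and $\cO(h^{2\alpha})=\cO(p^{-2\alpha/d})$.
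\end{theorem}

The next two theorems compare the complete method with the exact model. The first proves Conjecture~1 of \citet{Simpson2016} without the loss of $\epsilon$.

\begin{theorem}\label{thm:lip}
Under Assumption~\ref{ass:spde}, for every pattern $Y\subset\bar\Omega$ and all small $h$,
\[
C^{-1}h\le\sup_\Phi|E_\mu(\Phi)-E_{\nu^h}(\Phi)|\le Ch ,
\]
where the supremum is over functionals on $\Theta\times L^2(\Omega)$ with Lipschitz constant one, and $C$ depends on $Y$ only through $N$. The upper bound also holds, with $C$ depending on $\Phi$, for the locally Lipschitz functionals \eqref{eq:growth} allowed in the conjecture.
\end{theorem}

The lower bound holds for any approximation supported on $n$ fixed basis functions, so a better uniform rate over Lipschitz functionals is impossible. The distributions that are reported in practice escape this barrier.

\begin{theorem}\label{thm:tv}
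Let Assumption~\ref{ass:spde} hold, and let each $\rho_k$ either have a density in $L^2(\Omega)$ or be a point mass in $\Omega$. Put $\mathcal E_h(Y)=\dTV(\mu_U,\nu^h_U)$, and let $E_Y$ denote expectation over the marginal distribution of $Y$ in the exact model. The following hold for all small $h$.
\begin{enumerate}
\item[(i)] For every pattern $Y\subset\Omega$, $\mathcal E_h(Y)\le Ch^2\log^2(1/h)$.
\item[(ii)] If $V$ contains no point values, then $E_Y\{\mathcal E_h(Y)\}\le Ch^2\log(1/h)$. If in addition $\kappa$ and $\tau$ are known, then $\mathcal E_h(Y)\le Ch^2\log(1/h)$ for every $Y\subset\Omega$.
\item[(iii)] If the prior distribution of $\tau$ is not a point mass, then $E_Y\{\mathcal E_h(Y)\}\ge C^{-1}h^2\log(1/h)$.
\end{enumerate}
In the bounds for a fixed pattern, the constants depend on $Y$ only through $N$ and the distance from $Y$ to $\partial\Omega$.
\end{theorem}

Parts (ii) and (iii) hold for every quasi-uniform family, so no such choice of mesh removes the logarithm.

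\section{Examples}

\subsection{Covariate effects, hyperparameters and exceedance maps}

With $r=0$, Theorem~\ref{thm:tv} covers the joint posterior distribution of $(\beta,\kappa,\tau)$. The probability that the exact model assigns to any computed credible region therefore differs from its nominal level by $\cO\{h^2\log(1/h)\}$ on average. With $\rho_1$ a point mass at $x\in\Omega$, part (i) shows that the error in $\mathrm{pr}\{m(x)+Z(x)>u\mid Y\}$ is $\cO\{h^2\log^2(1/h)\}$, uniformly in the threshold $u$. Neither quantity is the expectation of a Lipschitz functional. A tolerance $\delta$ is reached with about $\delta^{-1}$ vertices, up to logarithms, whereas a first-order bound asks for $\delta^{-2}$.

\subsection{Higher order rules}

For a stationary planar Mat\'ern field with $\alpha=4$, Theorem~1 of \citet{Simpson2016} gives the rate $h^2$. Theorem~\ref{thm:quad} gives $h^4$ in the same distance and $h^8$ for marginal distributions. For $\alpha=2$ the earlier theorem does not apply, and the new rates are $h^2$ and $h^4$. The marginal rates require rules of higher degree than the smoothness of the paths would suggest.

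\section{Discussion and future work}

For the marginal distributions that it is used to compute, the method of \citet{Simpson2016} is of second order up to logarithms. We do not know whether the second logarithm in Theorem~\ref{thm:tv}(i) is needed for some meshes and patterns, and we prove no lower bounds for Theorem~\ref{thm:quad}.

The rates assume a compact parameter set. Remark~\ref{rem:prior} gives convergence without a rate for every proper prior, including Gaussian priors on $\log\kappa$ and $\log\tau$. We have not tracked the growth of the constants with $N$, and we treat the discretised posterior distribution as if it were computed exactly, so the error of a subsequent Laplace approximation is separate. Non-convex windows, graded meshes and finite element approximations with $\alpha\ne2$ remain to be studied. Lemma~\ref{lem:compare} applies to all of them without change.

\appendix
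\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\subsection{Preliminaries}

Throughout, $E$ is prior expectation, conditional on $\theta$ where this is clear, and constants are uniform over $\Theta$. We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, and $\norm{\cdot}$ for its norm and the associated operator norm. We put $\ell=\log(1/h)$ and assume $\ell\ge1$.

If a Gaussian field $\eta$ has bounded mean and variance, then $e^{\eta(s)}$ has bounded moments of every order. By Minkowski's inequality, so does the integral of $e^\eta$ against a positive measure of bounded mass. Jensen's inequality then gives $E(L)\ge1/C$ and $E(L_h)\ge1/C$. We pass from unnormalised to normalised densities with the inequality
\begin{equation}\label{eq:normalise}
\bigl\lVert f/\norm{f}_*-g/\norm{g}_*\bigr\rVert_*\le2\norm{f-g}_*/\norm{f}_* ,
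\end{equation}
which holds for any norm.

If $\eta$ has mean $\bar m$ and covariance $k$, the Cameron--Martin formula states that
\begin{equation}\label{eq:CM}
E\{e^{\eta(s)}\Phi(\eta)\}=e^{\bar m(s)+k(s,s)/2}E[\Phi\{\eta+k(s,\cdot)\}]
\end{equation}
for measurable $\Phi\ge0$. Finally, let $\Sigma=\var(V\mid\theta)$ and $b(s)=\cov\{V,Z(s)\mid\theta\}$. Given $U=(\theta,v)$, the field $\eta$ is Gaussian with
\begin{equation}\label{eq:cond}
\bar m(s)=m(s)+b(s)^T\Sigma^{-1}v,\qquad k(s,t)=c(s,t)-b(s)^T\Sigma^{-1}b(t).
\end{equation}

\subsection{Likelihood approximation}

If $f=\sum_{j\ge0}f_j$ is the Littlewood--Paley decomposition, then $\norm{f}_B=\sup_j2^{2\alpha j}\norm{f_j}_{L^1}$. This norm is translation invariant and satisfies Minkowski's integral inequality. Since $2\alpha>d$, the space $B$ embeds in the continuous functions that vanish at infinity. Moreover,
\begin{equation}\label{eq:fourier}
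|\hat f(\omega)|\le C(1+|\omega|)^{-2\alpha}\norm{f}_B ,
\end{equation}
so $B$ embeds in the algebra $H^\alpha(\R^d)$. We use the product estimate
\[
\norm{fg}_B\le C(\norm{f}_\infty\norm{g}_B+\norm{f}_B\norm{g}_\infty)
\]
of \citet[Corollary 2.86]{Bahouri2011}.

Let $\cB=\R\oplus B$ be $B$ with the constants adjoined, and with the sum norm. The constant part of $f\in\cB$ is at most $\norm{f}_\infty$ in modulus, so the product estimate extends to $\cB$. The power series then gives $\norm{e^f}_\cB\le C\exp(C\norm{f}_\cB)$. Elements of $\cB$ are bounded multipliers of $H^\alpha(\R^d)$. A constant agrees on $\bar\Omega$ with a smooth compactly supported function, so $|\varepsilon(f)|\le C\min(\psi_1,\psi_2)\norm{f}_\cB$.

The variable $\Lambda$ has no exponential moments, so we also need a polynomial bound, of the type known as a Moser estimate.

\begin{lemma}\label{lem:moser}
If $f\in\cB$ and $f\ge0$, then $\norm{e^{-f}}_\cB\le C(1+\norm{f}_\cB)^C$.
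\end{lemma}

\begin{proof}
Let $j$ be the least integer with $2^j\ge1+\norm{f}_\cB$, and put $g=\exp(-2^{-j}f)$. Then $\norm{g}_\cB\le C$ and $0\le g\le1$. By the product estimate, squaring a function that is bounded by one multiplies its norm by at most a fixed constant. Squaring $j$ times turns $g$ into $e^{-f}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Write $c(s,t)=c(s-t)$. The Mat\'ern covariance is $\tau^{-2}(\kappa^2-\Delta)^{-\alpha}$ applied to the Dirac measure. This measure lies in $B^0_{1,\infty}$, and the operator raises Besov smoothness by $2\alpha$ \citep[Section 2.7]{Bahouri2011}, so the covariance is bounded in $B$. The matrix $\Sigma$ is positive definite because the spectral density is positive, and it is continuous in $\theta$. The Mat\'ern field thus satisfies the hypotheses.

Put $\Xi=\Lambda^p-\Lambda=\varepsilon(e^\eta)$. The Gaussian moment generating function gives
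\[
E(e^S\Xi^2\mid\theta)=E(e^S\mid\theta)\iint w(s)w(t)e^{c(s-t)}\,\varepsilon(ds)\varepsilon(dt),
\]
where $w=\exp\{m+c(0)/2+\sum_ic(\cdot-s_i)\}$ is bounded in $\cB$. The function $e^c-1$ is bounded in $B$. By \eqref{eq:fourier}, the double integral is at most $\varepsilon(w)^2+C\norm{w\varepsilon}_{H^{-\alpha}}^2$. Hence
\begin{equation}\label{eq:second}
E(e^S\Xi^2)\le C\psi_1^2 .
\end{equation}
Since $\Lambda,\Lambda^p\ge0$, we have $|L^{1/2}-(L^p)^{1/2}|\le e^{S/2}|\Xi|/2$. Applying \eqref{eq:normalise} in $L^2$ of the prior gives
\begin{equation}\label{eq:hell}
\dH(\mu,\mu^p)^2\le CE(e^S\Xi^2),
\end{equation}
which proves the first bound.

For the second we may assume $\psi_2\le1$, so that $\sum_ja_j\le C$. Let $c_*\in B$ be the Mat\'ern covariance with $\kappa=\tau=1$, which is the reproducing kernel of $H^\alpha(\R^d)$. Then
\begin{equation}\label{eq:psi}
\psi_1^2\le C\iint c_*(s-t)\,\varepsilon(ds)\varepsilon(dt)\le C\sup_t|\varepsilon\{c_*(\cdot-t)\}|\le C\psi_2 .
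\end{equation}
Taylor's theorem gives $|L^p-L+L\Xi|\le e^S\Xi^2/2$. By \eqref{eq:normalise}, \eqref{eq:second} and \eqref{eq:psi},
\[
\dTV(\mu_U,\mu_U^p)\le CE|E(L^p-L\mid U)|\le CE|E(L\Xi\mid U)|+C\psi_2 .
\]
In \eqref{eq:cond} the components of $b$ are the convolutions $c*\rho_k$, which are bounded in $B$. Thus $\norm{\bar m}_\cB\le C(1+|v|)$, and the functions $s\mapsto k(s,s)$ and $s\mapsto k(s,t)$ are bounded in $\cB$, uniformly in $t$. By \eqref{eq:CM},
\[
E\{Le^{\eta(s)}\mid U\}=E\{e^SQ(s)e^{-A(s)}\mid U\},
\]
where, for $s\in\R^d$,
\[
Q(s)=\exp\Bigl\{\bar m(s)+\tfrac12k(s,s)+\sum_ik(s,s_i)\Bigr\},\qquad A(s)=\int_\Omega e^{k(s,t)}e^{\eta(t)}\,dt .
\]
Here $\norm{Q}_\cB\le Ce^{C|v|}$, $A\ge0$ and $\norm{A}_\cB\le C\Lambda$. We apply $\varepsilon$ in the variable $s$ and use Lemma~\ref{lem:moser} to obtain
\[
E|E(L\Xi\mid U)|\le C\psi_2E\{e^{C|V|}e^S(1+\Lambda)^C\}\le C\psi_2 .
\]

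For the composite rule, let $i_0=\lfloor2\alpha\rfloor+1$. On a simplex, $W^{d,1}$ embeds in the continuous functions. The Bramble--Hilbert lemma therefore gives $|\varepsilon(f)|\le Ch^i\norm{\nabla^if}_{L^1}$ for $i=d$ and $i=i_0$. Bernstein's inequality gives $\norm{\nabla^if_j}_{L^1}\le C2^{ij}\norm{f_j}_{L^1}$. As $d<2\alpha<i_0$,
\[
\psi_2\le C\sum_{j\ge0}2^{-2\alpha j}\min\{(2^jh)^d,(2^jh)^{i_0}\}\le Ch^{2\alpha}.
\]
Then \eqref{eq:psi} gives $\psi_1\le Ch^\alpha$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:hell} does not use stationarity. Suppose that $\theta$ is known and that $\eta$ has paths in $H^k(\Omega)$ for a real $k>d/2$. This space is an algebra, so $\norm{e^\eta}_{H^k}\le C\exp(C\norm{\eta}_{H^k})$, and Fernique's theorem bounds the Hellinger error by a multiple of the norm of $\varepsilon$ on $H^k(\Omega)$. For non-negative weights, the restriction to integer $k$ in \citet{Simpson2016} is therefore unnecessary.
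\end{remark}

\subsection{Random field approximation}

Assumption~\ref{ass:spde} is in force in this subsection. Let $T=(\kappa^2-\Delta)^{-1}$ with Neumann conditions. Its $k$th eigenvalue has order $1/k$, and convexity implies that $T:L^2\to H^2$ is bounded \citep[Chapter 3]{Grisvard1985}. Define $T_hf\in\mathcal V_h$ by
\[
(\nabla T_hf,\nabla\chi)+\kappa^2(T_hf,\chi)=(f,\chi)\qquad(\chi\in\mathcal V_h).
\]
We use the standard estimates \citep[Chapters 4 and 5]{Brenner2008}
\begin{equation}\label{eq:standard}
\begin{gathered}
\norm{T-T_h}\le Ch^2,\qquad \norm{u-I_hu}+h\norm{u-I_hu}_\infty\le Ch^2\norm{u}_{H^2},\\
\norm{\chi}_\infty\le Ch^{-1}\norm{\chi},\qquad \norm{\chi}_\infty\le C\ell^{1/2}\norm{\chi}_{H^1}\qquad(\chi\in\mathcal V_h).
\end{gathered}
\end{equation}

For $x\in\bar\Omega$, define $g_x\in L^2$ by $(g_x,f)=Tf(x)$. Then $Z(x)=\tau^{-1}W(g_x)$ and $c(x,y)=\tau^{-2}(g_x,g_y)$. By Sobolev embedding, $x\mapsto g_x$ is bounded and H\"older continuous, so $Z$ has a continuous version. Define $d_x\in\mathcal V_h$ by $(d_x,\chi)=\chi(x)$ for $\chi\in\mathcal V_h$, and put $g_{x,h}=T_hd_x$. The first three estimates in \eqref{eq:standard} give $\norm{(T-T_h)f}_\infty\le Ch\norm{f}$. Thus
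\begin{equation}\label{eq:green}
\norm{d_x}\le Ch^{-1},\qquad \norm{g_x-g_{x,h}}\le Ch .
\end{equation}

Mass lumping is described by the symmetric operator $D$ on $\mathcal V_h$ with
\[
(D\chi,\chi)=\sum_ja_j\chi(t_j)^2-\norm{\chi}^2=\sum_F\frac{|F|}{12}\sum_{\{t_j,t_k\}\subset F}\{\chi(t_j)-\chi(t_k)\}^2,
\]
where $F$ runs over the triangles; compare \citet[Chapter 15]{Thomee2006}. It follows that
\begin{equation}\label{eq:lump}
0\le D\le3I,\qquad |(D\chi,\chi')|\le Ch^2\norm{\nabla\chi}\norm{\nabla\chi'} .
\end{equation}
On $\mathcal V_h$ put
\[
\tilde T_h=(T_h^{-1}+\kappa^2D)^{-1},\qquad R_h=\{\tilde T_h(I+D)\tilde T_h\}^{1/2},
\]
and extend both by zero to the orthogonal complement. The coefficient vector of $\tilde T_hf$ is $(\kappa^2M+G)^{-1}$ applied to the vector with entries $(f,\phi_j)$. By \eqref{eq:fem}, $\tau^2\var(Z_h,f)=\sum_ja_j\{\tilde T_hf(t_j)\}^2$, where $(Z_h,f)$ is the inner product. So $Z_h$ has covariance operator $\tau^{-2}R_h^2$, and we may couple the two fields by setting
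\[
Z_h(x)=\tau^{-1}W(R_hd_x).
\]
Let $c_h$ be the covariance function of $Z_h$, and let $\bar\Lambda_h=\int_\Omega e^{\eta_h}$.

\begin{lemma}\label{lem:global}
Under this coupling, for every $j\ge1$,
\begin{gather}
\sup_{x\in\bar\Omega}E[\{Z(x)-Z_h(x)\}^2]\le Ch^2,\label{eq:strong}\\
\Lambda_h\ge\bar\Lambda_h,\qquad [E\{(\Lambda_h-\bar\Lambda_h)^j\}]^{1/j}\le C_jh^2\ell,\label{eq:dual}\\
\norm{c_h-c}_{L^2(\Omega\times\Omega)}\le Ch^2,\qquad \int_\Omega|c_h(s,s)-c(s,s)|\,ds\le Ch^2\ell .\label{eq:cov}
\end{gather}
\end{lemma}

\begin{proof}
The operator inequalities in this paragraph are on $\mathcal V_h$. By \eqref{eq:lump}, $D\le Ch^2T_h^{-1}\le Ch^2\tilde T_h^{-1}$. Hence
\[
0\le T_h-\tilde T_h\le\kappa^2T_hDT_h\le Ch^2T_h,\qquad
\tilde T_h^2\le R_h^2\le\tilde T_h^2+Ch^2\tilde T_h\le(\tilde T_h+Ch^2I)^2 .
\]
The square root is operator monotone, so $0\le R_h-\tilde T_h\le Ch^2I$. Therefore $\norm{R_h-T_h}\le Ch^2$. With \eqref{eq:green} this gives $\norm{R_hd_x-g_x}\le Ch$, which is \eqref{eq:strong}. In particular, $c_h$ is uniformly bounded.

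The eigenvalues of $T_h$ do not exceed those of $T$, so
\[
\tau^2E(\norm{\nabla Z_h}^2)\le\tr(\tilde T_h^{-1}R_h^2)=\tr\{(I+D)\tilde T_h\}\le4\tr(T_h)\le C\sum_{k\le n}k^{-1}\le C\ell .
\]
We have $\Lambda_h-\bar\Lambda_h=\int_\Omega(I_he^{\eta_h}-e^{\eta_h})$. On a triangle $F$ the function $\eta_h$ is affine, so the integrand lies between zero and $Ch^2|\nabla\eta_h|^2\max_Fe^{\eta_h}$. The maximum is attained at one of three vertices and has bounded moments. By Minkowski's and H\"older's inequalities and the equivalence of Gaussian moments, the norm in \eqref{eq:dual} is at most
\[
C_jh^2\sum_F|F|\,\{1+E(|\nabla Z_h|_F|^2)\}\le C_jh^2\ell .
\]

Finally, let $X=R_h-T$. Its singular values $\sigma_k(X)$ are at most $Ch^2$. Since $R_h$ has rank $n$, we also have $\sigma_{n+k}(X)\le\sigma_k(T)\le C/k$. Thus $\sigma_k(X)\le C\min(h^2,1/k)$. The operator with kernel $\tau^2(c_h-c)$ is $XT+TX+X^2$. Its Hilbert--Schmidt norm is at most $C\norm{X}\le Ch^2$. Horn's inequality, $\sum_k\sigma_k(XX')\le\sum_k\sigma_k(X)\sigma_k(X')$, bounds its trace norm by
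\[
C\sum_{k\ge1}k^{-1}\min(h^2,k^{-1})\le Ch^2\ell .
\]
For a bounded function $w$, regarded as a multiplication operator,
\[
\tau^2\int_\Omega w(s)\{c_h(s,s)-c(s,s)\}\,ds=\tr(R_hwR_h)-\tr(TwT)=\tr\{w(R_h^2-T^2)\}.
\]
Taking $w(s)$ to be the sign of $c_h(s,s)-c(s,s)$ completes the proof.
\end{proof}

A fixed pattern also calls for pointwise bounds. Let $K\subset\Omega$ be compact. Interior elliptic regularity places $T^2f$ locally in $H^4$, so
\begin{equation}\label{eq:C2}
\norm{T^2f}_{C^2(K)}\le C\norm{f}.
\end{equation}
Let $c_0(x)=|x|K_1(\kappa|x|)/(4\pi\kappa\tau^2)$ be the stationary Mat\'ern covariance, where $K_1$ is the modified Bessel function. On bounded sets,
\begin{equation}\label{eq:bessel}
|\nabla^2c_0(x)|\le C(1+|\log|x||),\qquad c_0(0)-c_0(x)=\frac{|x|^2\log(1/|x|)}{8\pi\tau^2}+\cO(|x|^2).
\end{equation}
Write
\begin{equation}\label{eq:split}
c(x,y)=c_0(x-y)+\gamma(x,y).
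\end{equation}
The function $\gamma$ is bounded and symmetric. It is annihilated on $\Omega\times\Omega$ by $(\kappa^2-\Delta_x)^2$ and by $(\kappa^2-\Delta_y)^2$, and hence by their sum, which is elliptic. All its derivatives are therefore bounded on $K\times K$.

We use the interior maximum norm estimate of \citet[Section 5]{Schatz1977}. Let $K'\subset\Omega$ be a compact neighbourhood of $K$, let $u\in H^1$ be continuous, and let $u_h$ be its Ritz projection onto linear elements on a quasi-uniform mesh. The estimate states that, for small $h$,
\[
\sup_K|u-u_h|\le C\ell\inf_{\chi\in\mathcal V_h}\sup_{K'}|u-\chi|+C\norm{u-u_h}.
\]
With $u=Tf$ it gives
\begin{equation}\label{eq:SW}
|(g_x-g_{x,h},f)|\le C\ell\sup_{K'}|Tf-I_hTf|+Ch^2\norm{f}\qquad(x\in K).
\end{equation}
The constant is uniform in $\kappa$. Indeed, if $u_h^1$ is the Ritz projection for $\kappa=1$, then $u_h-u_h^1=(\kappa^2-1)T_h(u-u_h^1)$, whose maximum norm is $\cO(h^2\norm{u}_{H^2})$.

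\begin{lemma}\label{lem:interior}
For small $h$ and all $x,y\in K$,
\[
\norm{c_h(x,\cdot)-c(x,\cdot)}\le Ch^2\ell,\qquad |c_h(x,y)-c(x,y)|\le Ch^2\ell^2 .
\]
\end{lemma}

\begin{proof}
We first remove the lumping. Let $\tilde g_x=\tilde T_hd_x$. By \eqref{eq:standard},
\[
\norm{\tilde g_x}_{H^1}^2\le C\tilde g_x(x)\le C\ell^{1/2}\norm{\tilde g_x}_{H^1},
\]
so $\norm{\tilde g_x}_{H^1}\le C\ell^{1/2}$. For $f\in L^2$, \eqref{eq:lump} gives
\[
|(g_{x,h}-\tilde g_x,f)|=\kappa^2|(D\tilde g_x,T_hf)|\le Ch^2\ell^{1/2}\norm{f}.
\]
Consequently, uniformly on $\bar\Omega\times\bar\Omega$,
\[
\tau^2c_h(x,y)=(\tilde g_x,\tilde g_y)+(D\tilde g_x,\tilde g_y)=(g_{x,h},g_{y,h})+\cO(h^2\ell).
\]
It remains to bound $H(x,y)=(g_x,g_y)-(g_{x,h},g_{y,h})$. Put $r_x=g_x-g_{x,h}$. Then
\[
\int_\Omega H(x,y)f(y)\,dy=(r_x,Tf)+(g_{x,h},(T-T_h)f).
\]
The first term is $\cO(h^2\ell\norm{f})$ by \eqref{eq:C2} and \eqref{eq:SW}, and the second is $\cO(h^2\norm{f})$. This proves the first bound.

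Next, $H(x,y)=(r_x,g_y)+(r_y,g_x)-(r_x,r_y)$, and the last term is $\cO(h^2)$ by \eqref{eq:green}. The function $u=Tg_y=\tau^2c(\cdot,y)$ is continuously differentiable near $K'$, and satisfies $|\nabla^2u(s)|\le C(1+|\log|s-y||)$ there. For a vector $\xi$ of length at most $h$, Taylor's formula gives
\[
|u(s+\xi)-u(s)-\nabla u(s)\cdot\xi|\le C|\xi|^2\int_0^1(1+|\log|s+t\xi-y||)\,dt\le C|\xi|^2(1+|\log|\xi||).
\]
The difference $I_hu(s)-u(s)$ is a convex combination of such remainders, so it is $\cO(h^2\ell)$ on $K'$. Now \eqref{eq:SW} gives $|(r_x,g_y)|\le Ch^2\ell^2$, and the same holds with $x$ and $y$ exchanged.
\end{proof}

\subsection{A general comparison of log-Gaussian Cox processes}

Let $\eta_0$ and $\eta_1$ be continuous Gaussian fields on $\bar\Omega$, with means $\bar m_0,\bar m_1$ and covariances $k_0,k_1$. For $0\le u\le1$, let $\eta_u$ be Gaussian with mean $(1-u)\bar m_0+u\bar m_1$ and covariance $(1-u)k_0+uk_1$. Let $J_u(Y)=E\{L(\eta_u)\}$ be the density of the corresponding Cox process. Put
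\[
\delta_2=k_1-k_0,\qquad \delta_1(s)=\bar m_1(s)-\bar m_0(s)+\tfrac12\delta_2(s,s).
\]
These are the differences between the logarithms of the two pair correlation functions and of the two intensities.

\begin{lemma}\label{lem:compare}
For every pattern $Y$,
\begin{equation}\label{eq:interp}
\begin{split}
\frac{dJ_u(Y)}{du}={}&J_u(Y)\Bigl\{\sum_i\delta_1(s_i)+\sum_{i<j}\delta_2(s_i,s_j)\Bigr\}
-\int J_u(Y\cup\{s\})\Bigl\{\delta_1(s)+\sum_i\delta_2(s,s_i)\Bigr\}ds\\
&+\frac12\iint J_u(Y\cup\{s,t\})\,\delta_2(s,t)\,ds\,dt .
\end{split}
\end{equation}
If $E\{e^{\eta_u(s)}\}$ and $E\{e^{\eta_u(s)+\eta_u(t)}\}$ are at most $C_0$ for all $u,s,t$, then
\begin{equation}\label{eq:average}
\int|J_1(Y)-J_0(Y)|\,dY\le2C_0\Bigl(\int|\delta_1|+\iint|\delta_2|\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
First replace Lebesgue measure by a positive measure with finite support. Then $L$ is a smooth function of a Gaussian vector, with derivatives of at most exponential growth. In a direction $f$, its first two derivatives are
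\[
L\Bigl\{\sum_if(s_i)-\int e^\eta f\Bigr\},\qquad
L\Bigl[\Bigl\{\sum_if(s_i)-\int e^\eta f\Bigr\}^2-\int e^\eta f^2\Bigr].
\]
By Gaussian integration by parts, $dJ_u/du$ is the expected first derivative in the direction $\bar m_1-\bar m_0$, plus half the expected Hessian contracted with $\delta_2$. Multiplying $L$ by $e^{\eta(s)}$ adds the point $s$ to $Y$, so this is \eqref{eq:interp}.

Now integrate in $u$, and let the discrete measures be Riemann sums. The integrals of $e^{\eta_u}$ converge almost surely. By the Cauchy--Schwarz inequality, the densities in \eqref{eq:interp} then converge uniformly in $s$ and $t$ to their continuous limits, and they are bounded uniformly in $u$. Dominated convergence gives the identity for Lebesgue measure.

For \eqref{eq:average}, we use
\[
\int\sum_if(Y\setminus\{s_i\},s_i)\,dY=\iint f(Y,s)\,ds\,dY .
\]
Since $\int L\,dY=1$, the integrals of $J_u(Y\cup\{s\})$ and $J_u(Y\cup\{s,t\})$ over $Y$ are the two expectations bounded by $C_0$. Take absolute values in \eqref{eq:interp} and integrate over $Y$. Each of the two terms in $\delta_1$ contributes at most $C_0\int|\delta_1|$. The three terms in $\delta_2$ contribute at most $1/2$, $1$ and $1/2$ times $C_0\iint|\delta_2|$.
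\end{proof}

\subsection{Convergence of the complete approximation}

The functionals in Conjecture~1 of \citet{Simpson2016} are those for which, with a fixed $0<a<1$ and for every $\epsilon>0$,
\begin{equation}\label{eq:growth}
|\Phi(z_1)-\Phi(z_2)|\le C_\epsilon\exp\{\epsilon\max(\norm{z_1}_{H^a}^2,\norm{z_2}^2)\}\norm{z_1-z_2}.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:lip}]
Use the coupling of Lemma~\ref{lem:global}, with the same $\theta$ in both models. We have
\begin{gather*}
|L-L_h|\le(e^S+e^{S_h})(|S-S_h|+|\Lambda-\bar\Lambda_h|+\Lambda_h-\bar\Lambda_h),\\
|\Lambda-\bar\Lambda_h|\le\int_\Omega(e^\eta+e^{\eta_h})|\eta-\eta_h| .
\end{gather*}
By \eqref{eq:strong}, \eqref{eq:dual} and H\"older's inequality, both $L-L_h$ and $\norm{Z-Z_h}$ are $\cO(h)$ in every $L^j$ of the prior.

Subtract a constant so that $\Phi$ vanishes at some $(\theta_0,0)$. If $\Phi$ is Lipschitz, then $\Phi(\theta,Z)$ has a bounded second moment, and $\Phi(\theta,Z)-\Phi(\theta,Z_h)$ is $\cO(h)$ in $L^2$. The same holds under \eqref{eq:growth} by Fernique's theorem, on taking $\epsilon$ small, because $E(\norm{Z}_{H^a}^2)\le C\sum_kk^{a-2}$ and $E(\norm{Z_h}^2)$ are bounded. Hence
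\[
E|L-L_h|+E|\Phi(\theta,Z)L-\Phi(\theta,Z_h)L_h|\le Ch .
\]
The normalising constants are bounded below, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}(i) and (ii)]
Let $K\subset\Omega$ be a compact set containing the point masses among the $\rho_k$ and, when the pattern is fixed, $Y$. Let $\epsilon_h=h^2\ell$ if there are no point masses, and $\epsilon_h=h^2\ell^2$ otherwise.

The matrix $\Sigma$ is positive definite. Indeed, if $\int Z\,d\rho$ has variance zero for a linear combination $\rho$ of the $\rho_k$, then $\rho$ annihilates the range of $T$. This range contains $C_c^\infty(\Omega)$, so $\rho=0$. By continuity, $\Sigma^{-1}$ is bounded on $\Theta$.

Define $b_h$ and $\Sigma_h$ from $Z_h$ as $b$ and $\Sigma$ are defined from $Z$. The functions $b$ and $b_h$ are bounded, and \eqref{eq:cov} and Lemma~\ref{lem:interior} give
\[
\norm{b_h-b}+\sup_K|b_h-b|+|\Sigma_h-\Sigma|\le C\epsilon_h .
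\]
For small $h$, the centred Gaussian densities $\varphi$ and $\varphi_h$ with covariances $\Sigma$ and $\Sigma_h$ therefore satisfy
\begin{equation}\label{eq:gauss}
\varphi(v)+\varphi_h(v)+\epsilon_h^{-1}|\varphi_h(v)-\varphi(v)|\le Ce^{-|v|^2/C}.
\end{equation}

Apply Lemma~\ref{lem:compare} with $\eta_0$ and $\eta_1$ equal to $\eta$ and $\eta_h$ conditioned on $U=(\theta,v)$. By \eqref{eq:cond}, the preceding bounds and $\norm{m-I_hm}_\infty\le Ch^2$, we have for $x,y\in K$
\begin{gather}
\int|\delta_1|+\iint|\delta_2|+\int|\delta_2(x,t)|\,dt\le C(1+|v|)\epsilon_h,\label{eq:d1}\\
|\delta_1(x)-\tfrac12(c_h-c)(x,x)|+|\delta_2(x,y)-(c_h-c)(x,y)|\le C(1+|v|)\epsilon_h .\label{eq:d2}
\end{gather}
The conditional means are $\cO(1+|v|)$ and the conditional variances are bounded. We may thus take $C_0=Ce^{C|v|}$. For fixed $N$, each density in \eqref{eq:interp} is also at most $Ce^{C|v|}$.

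With respect to $\Pi(d\theta)\,dv\,dY$, the exact model has joint density $f=\varphi J_0$. The approximate posterior distribution is obtained by normalising $f_h=\varphi_hE(L_h\mid U)$. We compare both with $\bar f_h=\varphi_hJ_1$, which corresponds to the likelihood $\bar L_h=\exp(S_h-\bar\Lambda_h)$. We have
\[
0\le\bar L_h-L_h\le\bar L_h(\Lambda_h-\bar\Lambda_h),\qquad \bar L_h\le e^{S_h},\qquad \int\bar L_h\,dY=1 .
\]
By \eqref{eq:dual}, the integral of $|f_h-\bar f_h|$ over $(\theta,v)$ is therefore $\cO(h^2\ell)$ for each fixed $Y$, and so is its integral over $(\theta,v,Y)$. Writing $f(Y)$ for the marginal density of $Y$, \eqref{eq:normalise} gives
\begin{equation}\label{eq:joint}
f(Y)\,\mathcal E_h(Y)\le\iint|f-f_h|\,\Pi(d\theta)\,dv .
\end{equation}

Integrate \eqref{eq:joint} over $Y$. By \eqref{eq:average}, \eqref{eq:gauss} and \eqref{eq:d1}, the integral of $|f-\bar f_h|$ is $\cO(\epsilon_h)$. Thus $E_Y\{\mathcal E_h(Y)\}\le C\epsilon_h$, which proves the first claim in (ii).

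Now fix $Y$, and put $\zeta=\frac12\sum_{i,j}(c_h-c)(s_i,s_j)$. Lemma~\ref{lem:interior} gives $|\zeta|\le Ch^2\ell^2$. By \eqref{eq:d2}, the first expression in braces in \eqref{eq:interp} is $\zeta+\cO\{(1+|v|)\epsilon_h\}$, and \eqref{eq:d1} controls the other terms. Differentiating $e^{-u\zeta}J_u(Y)$ therefore yields
\[
|e^{-\zeta}J_1(Y)-J_0(Y)|\le Ce^{C|v|}\epsilon_h ,
\]
and hence
\[
\iint|f-e^{-\zeta}f_h|\,\Pi(d\theta)\,dv\le C\epsilon_h .
\]
Part (i) follows from the bound on $\zeta$, \eqref{eq:joint} and $f(Y)\ge1/C$. If $\kappa$ and $\tau$ are known, then $\zeta$ does not depend on $(\theta,v)$, so $e^{-\zeta}f_h$ and $f_h$ define the same posterior distribution. Then \eqref{eq:joint} holds with $e^{-\zeta}f_h$ in place of $f_h$, which proves the second claim in (ii).
\end{proof}

\begin{remark}\label{rem:prior}
For each $\theta$, the proof shows that $\iint|f-f_h|\,dv\,dY\to0$. This integral is at most two, because $f_h\le\bar f_h$. By \eqref{eq:joint} and dominated convergence, $E_Y\{\mathcal E_h(Y)\}\to0$ for every proper prior distribution on $\R^q\times(0,\infty)^2$.
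\end{remark}

\subsection{Lower bounds}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lip}]
Let $P$ be the orthogonal projection onto $\mathcal V_h$, and put $\Phi(z)=\norm{z-Pz}$. This functional has Lipschitz constant one and vanishes under $\nu^h$. Since $P$ has rank $n$,
\[
E\{\Phi(Z)^2\mid\theta\}\ge\tau^{-2}\sum_{k>n}\sigma_k(T)^2\ge C^{-1}h^2 .
\]
The fourth moment of the norm of a centred Gaussian vector in a Hilbert space is at most three times the square of the second. By the Paley--Zygmund inequality, $\Phi(Z)\ge h/C$ with prior probability at least $1/12$. Since $E|\log L|\le C$, there is a $\delta>0$, depending on $Y$ only through $N$, such that $L<\delta$ with probability at most $1/24$. Hence $E\{\Phi(Z)L\}\ge\delta h/(24C)$, and division by $E(L)\le C$ proves the bound.
\end{proof}

The last proof rests on a mismatch in curvature. Inside a triangle, the variance of $Z_h$ has curvature of order $\tau^{-2}\ell$, whereas the variance of $Z$ has bounded curvature. The computed posterior distribution of $\tau$ thus depends on where a point lies within its triangle.

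\begin{proof}[Proof of Theorem~\ref{thm:tv}(iii)]
It suffices to take $U=\theta$ and to consider patterns $Y=\{s\}$, with $s$ in a fixed closed disc $K\subset\Omega$. Let $J(s)=E(L\mid\theta)$ and $J^h(s)=E(L_h\mid\theta)$. Both are bounded above and away from zero. By \eqref{eq:CM},
\begin{align*}
\log J(s)&=m(s)+\tfrac12c(s,s)+\Psi\{c(s,\cdot)\},&
\Psi(w)&=\log E\exp\Bigl(-\int_\Omega e^{\eta+w}\Bigr),\\
\log J^h(s)&=I_hm(s)+\tfrac12c_h(s,s)+\Psi_h\{c_h(s,\cdot)\},&
\Psi_h(w)&=\log E\exp\Bigl\{-\sum_ja_je^{\eta_h(t_j)+w(t_j)}\Bigr\}.
\end{align*}
For uniformly bounded $w$, the two expectations are bounded away from zero. Differentiating under them shows that the first and second derivatives of $\Psi$ in a bounded direction $g$ are $\cO(\norm{g})$ and $\cO(\norm{g}^2)$. By \eqref{eq:lump}, the same holds for $\Psi_h$ when $g\in\mathcal V_h$.

By quasi-uniformity, there is a fixed multiple $\varrho$ of $h$ such that every triangle contains a disc of radius $2\varrho$. Take a triangle $F\subset K$ and a point $z$ in the concentric disc of radius $\varrho$. Let $x,y=z\pm(\varrho,0)$. For a function $g$, we call $g(x)-g(z)$ and $g(y)-g(z)$ its first differences, and we write $\delta^2g=g(x)+g(y)-2g(z)$.

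As a map into $L^2(\Omega)$, $s\mapsto c(s,\cdot)$ has first differences $\cO(h)$ and second difference $\cO(h^2)$, by \eqref{eq:C2} and duality. The variance $c(s,s)$ is smooth on $K$, by \eqref{eq:split}. So $\log J$ has first differences $\cO(h)$, and
\begin{equation}\label{eq:exactcurv}
\delta^2\log J=\cO(h^2).
\end{equation}

By Lemma~\ref{lem:interior}, the first differences of $c_h(s,\cdot)$ and $c_h(s,s)$ are also $\cO(h)$, and hence so are those of $\log J^h$. On $F$, each of $I_hm(s)$, $c_h(s,\cdot)$ and $Z_h(s)$ is affine in $s$. Therefore
\[
\delta^2\log J^h=\tfrac14\var\{Z_h(x)-Z_h(y)\}+\cO(h^2).
\]
By \eqref{eq:bessel} and \eqref{eq:split}, $\var\{Z(x)-Z(y)\}=\varrho^2\ell/(\pi\tau^2)+\cO(h^2)$. By \eqref{eq:strong}, replacing $Z$ with $Z_h$ changes the standard deviation of this increment by $\cO(h)$. Thus
\begin{equation}\label{eq:approxcurv}
\delta^2\log J^h=\frac{\varrho^2\ell}{4\pi\tau^2}+\cO(h^2\ell^{1/2}).
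\end{equation}

Choose $\tau_1<\tau_2$ such that $\Theta_1=\{\tau\le\tau_1\}$ and $\Theta_2=\{\tau\ge\tau_2\}$ both have positive prior probability. The exact log posterior odds of these events are
\[
\Gamma(s)=\log\int_{\Theta_1}J(s)\,d\Pi-\log\int_{\Theta_2}J(s)\,d\Pi ,
\]
and we define $\Gamma_h$ in the same way from $J^h$. If functions $g_\theta$ have first differences $\cO(h)$ uniformly in $\theta$, then expanding the exponential and the logarithm gives
\[
\delta^2\log\int_{\Theta_i}e^{g_\theta}\,d\Pi
=\frac{\int_{\Theta_i}(\delta^2g_\theta)\,e^{g_\theta(z)}\,d\Pi}{\int_{\Theta_i}e^{g_\theta(z)}\,d\Pi}+\cO(h^2).
\]
With \eqref{eq:exactcurv} and \eqref{eq:approxcurv}, this shows that, for small $h$,
\[
\delta^2(\Gamma_h-\Gamma)\ge\frac{\varrho^2\ell}{4\pi}(\tau_1^{-2}-\tau_2^{-2})-Ch^2\ell^{1/2}\ge C^{-1}h^2\ell .
\]
Integration over $z$ gives $4\int_F|\Gamma_h-\Gamma|\ge C^{-1}h^2\ell\,\pi\varrho^2$. At least $C^{-1}h^{-2}$ triangles lie in $K$, so
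\[
\int_K|\Gamma_h(s)-\Gamma(s)|\,ds\ge C^{-1}h^2\ell .
\]
The posterior probabilities of $\Theta_1$ and $\Theta_2$ are bounded away from zero in both models, so $|\Gamma_h(s)-\Gamma(s)|\le C\mathcal E_h(\{s\})$. The marginal density $\int J(s)\,d\Pi$ of the pattern $\{s\}$ is also bounded away from zero. Hence $E_Y\{\mathcal E_h(Y)\}\ge C^{-1}h^2\ell$.
\end{proof}

\end{document}
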